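# DERIVATIVE-FREE MINIMIZATION OF NONSMOOTH FUNCTIONS ALONG SECANTS THROUGH BLOCKED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Palomares and Rodríguez proposed a direct search that rebuilds its searching set from the secant through the last two blocked points. This paper asks whether such self-generated directions can replace the dense sequences of directions used on nonsmooth functions. With the usual floor on the stepsizes they cannot: on the convex Dennis–Woods function, for suitable initial directions and an open set of starting points, the iterates never leave a line that misses the minimizer. We then complete the searching set symmetrically to $3n-2$ directions, randomize the stepsize, the polling order, and the sufficient decrease threshold, and declare a point blocked when the stepsize falls below the floor. The threshold must vanish slowly, for instance like $h/\log(1/h)$. For every locally Lipschitz function with bounded lower level sets and almost every starting point, a subsequence of blocked points then converges to a Clarke stationary point with probability one. If the function is also convex, its values converge to the minimum. The same algorithm can fail when its searching set is frozen.

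**Key words.** nonsmooth function, derivative-free algorithm, adaptive searching set, rotating directions, Clarke stationarity

**AMS subject classifications.** 90C56, 65K05, 49J52

## 1. Introduction.

We consider the unconstrained minimization of a locally Lipschitz function $f(\cdot):\mathbb R^n\to\mathbb R$ of which only values are available. A direct search tries steps along the directions of a finite searching set and accepts a step that lowers $f(\cdot)$ sufficiently. When no step is accepted, the point is *blocked* and the stepsize is reduced. If $f(\cdot)$ has a kink, its descent directions may fill only a narrow cone, which the searching set can miss.

The established remedy is to supply directions from outside. Mesh adaptive direct search [2], the analysis in [15], and the linesearch method of [7] rely on a sequence of directions that is dense in the unit sphere. OrthoMADS [1] obtains one from Halton vectors and Householder matrices. The methods of [13] and, most recently, [11] use random or prescribed dense directions, and [12] uses random perturbations. A survey is given in [6].

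An older idea, due to Rosenbrock [14], is to take the directions from the trajectory itself. The convergence results that we know for such rotations, for instance [9], concern smooth functions. García-Palomares and Rodríguez [8] gave the idea a simple form. Their set $\mathcal D_3$ is built, by one Householder reflection, on the secant through the last two blocked points. In one of their smooth tests it lowers the number of evaluations from 50293 to 909 [8, Table 5.2]. When they turn to the failure of direct search on the nonsmooth Dennis–Woods function [5], however, they suggest random or additional directions, and do not examine whether the secant could find the missing direction. We ask:

*Can the secants through blocked points do the work of a dense sequence of directions?*

There is reason to doubt it. A secant is a sum of accepted steps, so it depends on $f(\cdot)$ and may freeze. Moreover, the iterates are attracted to the kinks, where few steps are accepted. We show that the answer depends on how small stepsizes are treated.

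(i) If the stepsizes are held above a fixed fraction of the last failed one, as in [8], the secant can freeze on the Dennis–Woods function. No choice of admissible stepsizes or polling order prevents this (Theorem 4.1).

(ii) Let the stepsize be drawn at random, and let a draw below that floor count as a blocked point. With a symmetric completion of $\mathcal D_3$, a random polling order, and a random, slowly vanishing decrease threshold, the secants are then sufficient. For every locally Lipschitz function with bounded lower level sets and almost every start, a subsequence of blocked points almost surely converges to a Clarke stationary point (Theorem 3.6).

(iii) Randomization alone is not the reason. With a frozen searching set the same algorithm stalls on the Dennis–Woods function, with probability close to one from suitable starts (Theorem 4.2).

To our knowledge, (ii) is the first convergence theorem for general Lipschitz functions in which every searching set after the first is a fixed function of the last secant. It uses no line search and makes no assumption on the generated directions. Its conclusion is weaker than that of [13], where externally supplied directions make every accumulation point stationary from every start.

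The paper is organized as follows. Section 2 shows that descent steps can steer the secant. Section 3 states the algorithm and proves its convergence. Section 4 contains the two negative results, and section 5 lists what remains open. Two tools are borrowed. Proving that a random process reaches a set by exhibiting a robust control is a standard device for Markov chains [10, Chapter 7]. Lemma 3.3 is the scalar case of the uniform affine approximation property of [3].

A word on notation. Subindices number vectors and superindices denote components. The norm is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $U^r$ is the closed $r$-neighborhood of a set $U$. We write $\partial f$ for the Clarke subdifferential and $\Sigma\doteq\{x:0\in\partial f(x)\}$. The set $\partial f(x)$ is convex and compact, is bounded by the local Lipschitz constant, and is upper semicontinuous in $x$. Also, $f(y)-f(x)=g^T(y-x)$ for some subgradient $g$ at a point of the segment $[x,y]$ [4, Chapter 2].

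## 2. Searching sets built on a secant.

Given a unit vector $s$, complete it to an orthonormal basis $s,q_2,\dots,q_n$ by any fixed Borel rule. In [8] the basis consists, up to sign, of the columns of a Householder matrix. Up to sign and length, the set $\mathcal D_3$ then consists of $s$ and, for each $k$, one of the two vectors $s\pm q_k$. We use the symmetric set

$$\mathcal D(s)\doteq\{s\}\cup\Big\{q_k,\ \frac{s+q_k}{\sqrt2},\ \frac{s-q_k}{\sqrt2}\ :\ k=2,\dots,n\Big\}.\tag{2.1}$$

It has $m\doteq3n-2$ elements and, like $\mathcal D_3$, is determined by one vector.

A *phase* starting from $s$ is a finite list of steps along vectors of $\pm\mathcal D(s)$. Its *secant* is the normalized sum of the steps, and the next phase starts from that secant. In the next lemma, $a$ stands for the steepest descent direction of a linear function. The lemma says that three phases of descent steps can bring the secant close to any other descent direction $v$.

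**LEMMA 2.1.** *Let $\omega,\epsilon\in(0,1]$, and let $\xi>0$ be sufficiently small in terms of $n,\omega,\epsilon$. Let $a,v,s_0$ be unit vectors with $a^Tv\ge\omega$. One can prescribe the directions of three consecutive phases, the first starting from $s_0$, so that*

(a) *every prescribed direction $d$ satisfies $a^Td\ge\xi$;*

(b) *there are at most $6n/\xi$ steps in all;*

(c) *whenever the step lengths of each phase lie in an interval $[(1-\xi)\tau,\tau]$, where $\tau>0$ may depend on the phase, the last secant is within $\epsilon$ of $v$.*

*The directions of a phase may depend on the secant from which it starts.*

*Proof.* Call $d$ *steep* if $a^Td\ge\xi$. Constants in $O(\xi)$ depend only on $n$ and $\omega$.

Suppose that $w=\sum_jc_jd_j$ is a combination of at most $n$ steep vectors of the current set, with $c_j\ge0$, $\sum_jc_j\le2n$, and $\|w\|\ge1/2$. Prescribe $\lfloor c_j/\xi\rfloor$ steps along each $d_j$. The sum of the steps is $(\tau/\xi)(w+O(\xi))$, so the secant is $w/\|w\|+O(\xi)$. At most $2n/\xi$ steps are used. We apply this three times.

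*First phase.* Expand $a$ in the orthonormal basis contained in $\mathcal D(s_0)$, and drop the coefficients of modulus less than $\xi$. What remains is a nonnegative combination of steep vectors and equals $a+O(\xi)$. Hence $s_1=a+O(\xi)$.

*Second phase.* Put $\kappa=\omega/(4\sqrt n)$ and $w=a-\kappa v$, and let $s_1,q_2,\dots,q_n$ be the new basis. The vectors $s_1$ and $(s_1\pm q_k)/\sqrt2$ are all steep. We have $w^Ts_1\ge3/4-O(\xi)$ and $\sum_k|w^Tq_k|\le1/4+O(\xi)$. Therefore

$$w=\Big(w^Ts_1-\sum_k|w^Tq_k|\Big)s_1+\sum_k|w^Tq_k|\,\big(s_1+\operatorname{sign}(w^Tq_k)\,q_k\big)$$

has nonnegative coefficients, and we obtain $s_2=w/\|w\|+O(\xi)$.

*Third phase.* Let $s_2,q_2,\dots,q_n$ be the new basis. Since $w^Tq_k=O(\xi)$,

$$a^Tq_k=\kappa\,v^Tq_k+O(\xi).$$

Thus there is a constant $C$ such that $\operatorname{sign}(v^Tq_k)q_k$ is steep whenever $|v^Tq_k|\ge C\xi$. Moreover $a^Tw\ge3/4$ and $v^Tw\ge3\omega/4$, so $s_2$ is steep and $v^Ts_2>0$. Expand $v$ in this basis and drop the terms with $|v^Tq_k|<C\xi$. What remains is a nonnegative combination of steep vectors, and $s_3=v+O(\xi)$. ∎

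*Remark.* The lemma is false for $\mathcal D_3$ itself. Let $n=2$ and $s=(\cos\phi,-\sin\phi)$, with $0\le\phi\le\pi/4$. The second direction of $\mathcal D_3$ is parallel to $(\sin\phi-\cos\phi,\ \cos\phi+\sin\phi)$. Together with the symmetric case, this shows that if $s$ lies in the closed second or fourth quadrant, so do both directions. For $a=(1,-1)/\sqrt2$, all later secants then lie in the fourth quadrant. This is why we work with (2.1).

## 3. A convergent secant algorithm.

### 3.1. The algorithm.

We assume the following conditions.

**C1.** $f(\cdot)$ is locally Lipschitz and its lower level sets are bounded.

**C2.** $\rho(\cdot):(0,\infty)\to(0,\infty)$ is such that $\rho(h)/h$ is nondecreasing, $\rho(h)/h\to0$ as $h\downarrow0$, and $\sum_{k\ge1}2^k\rho(2^{-k})=\infty$.

For example, any positive multiple of $h/\log(e+1/h)$ satisfies C2.

In the algorithm, $y_i$ is the last blocked point, $\tau_i$ is the stepsize bound that was set there, and $\beta_i$ is the current bound. All random draws are independent.

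**PROTOTYPE ALGORITHM 3.1.**

Data: $0<\mu<1$, $0<\lambda<1$, $\gamma>e$, $\tau_0>0$, a point $x_0$, and a unit vector $s_0$. Let $y_0=x_0$ and $\beta_0=\tau_0$.

1. Draw $\upsilon_i$ uniformly in $(0,1)$ and let $h_i=\upsilon_i\beta_i$. Draw $\zeta_i$ uniformly in $(1,2)$, and put the $2m$ vectors of $\pm\mathcal D(s_i)$ in uniformly random order.

2. **If** $h_i\ge\lambda\tau_i$ and some $d\in\pm\mathcal D(s_i)$ satisfies
$$f(x_i+h_id)-f(x_i)\le-\zeta_i\rho(h_i),\tag{3.1}$$
the iteration is *successful*. Take the first such $d$, let $x_{i+1}=x_i+h_id$ and $\beta_{i+1}=\gamma h_i$, and keep $\tau_i,y_i,s_i$.

   **else** $x_i$ is *blocked*. Let $x_{i+1}=y_{i+1}=x_i$ and $\beta_{i+1}=\tau_{i+1}=\mu h_i$. Let $s_{i+1}=(x_i-y_i)/\|x_i-y_i\|$ if $x_i\ne y_i$, and $s_{i+1}=s_i$ otherwise.

   **end if**

**Repeat** 1–2.

In [8] the stepsize is not allowed below the floor. Here it may fall below $\lambda\tau_i$, and then the phase ends. Expansions are not capped. The condition $\gamma>e$ says that $E\log(\gamma\upsilon_i)>0$, so that the stepsize tends to grow during a string of successes.

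### 3.2. Convergence.

To use Lemma 2.1 we need $f(\cdot)$ to look linear at the scale of the current step, although the iterates approach the kinks. Lemmas 3.2–3.4 show that this happens often enough when the stepsize reaches a new low. Lemma 3.5 shows that, away from $\Sigma$, such a moment leads with fixed probability to a successful step of fixed length. Only finitely many such steps are possible.

It suffices to study a starting point that is uniformly distributed in a ball $\Omega$, independently of the draws. Fubini's theorem and a countable union of balls then give the result for almost every $x_0$. All iterates lie in the compact set $\mathcal L\doteq\{x:f(x)\le\max_\Omega f\}$, and hence $h_i\le\max\{\tau_0,\gamma\operatorname{diam}\mathcal L\}$. Let $L$ be a Lipschitz constant of $f(\cdot)$ on a ball that contains $\mathcal L^3$ and all possible trial points.

**LEMMA 3.1.** *For each $\epsilon>0$, at most $(\max_\Omega f-\min f)/\rho(\epsilon)$ successful iterations have $h_i\ge\epsilon$. Moreover, $\{h_i\}\to0$.*

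*Proof.* The first claim follows from (3.1), because $\rho(\cdot)$ is increasing. After the last of those iterations, a success gives $h_{i+1}<\gamma\epsilon$ and a blocked point gives $h_{i+1}\le\mu h_i$. Hence $\limsup h_i\le\gamma\epsilon$. ∎

For $0<\epsilon<\tau_0$, define

$$T=T(\epsilon)\doteq\min\{i:h_i\le\epsilon\}.$$

By construction, $\beta_T\ge\mu\epsilon$ and $\tau_T\ge\mu\epsilon$. This has two consequences.

- **(P1)** Given $T=i$ and the history before iteration $i$, which determines $x_i$, the stepsize $h_i$ is uniform on an interval $(0,b)$ with $\mu\epsilon\le b\le\epsilon$.
- **(P2)** If $h_T<\lambda\mu\epsilon$, then iteration $T$ is blocked.

Call iteration $i$ *$r$-tight* if, for some $d\in\pm\mathcal D(s_i)$,

$$|f(x_i+h_id)-f(x_i)+\zeta_i\rho(h_i)|\le2Lr.$$

The next bound does not depend on how many iterations precede $T$.

**LEMMA 3.2.** *The probability that some iteration $i<T$ is $r$-tight is at most $8m\gamma Lr/\rho(\epsilon)$. If none is, then the run from any $x_0'\in\Omega\cap\mathbb B(x_0,r)$ with the same draws has the same $T$, and $x_T'=x_T+(x_0'-x_0)$.*

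*Proof.* On the event $i<T$ we have $h_i>\epsilon$ and $\beta_{i+1}\le\gamma h_i$. The conditional probability that $T=i+1$, given the history through iteration $i$, is therefore at least $\epsilon/(\gamma h_i)$. Summing over $i$,

$$E\sum_{i<T}\frac{\epsilon}{h_i}\le\gamma.\tag{3.2}$$

Given $h_i$ and the earlier history, $\zeta_i\rho(h_i)$ is uniform on an interval of length $\rho(h_i)$. So iteration $i$ is $r$-tight with conditional probability at most $2m\cdot4Lr/\rho(h_i)$. By C2, $\rho(h_i)\ge h_i\rho(\epsilon)/\epsilon$ for $i<T$, and (3.2) gives the first claim.

A translation by at most $r$ changes the left side of (3.1) by at most $2Lr$. If no iteration before $T$ is $r$-tight, induction shows that the two runs have the same test results, stepsizes, and secants before $T$. ∎

We say that $x$ is *$(\sigma,t)$-flat* if, for some $g\in\mathbb R^n$,

$$|f(x+z)-f(x)-g^Tz|\le\sigma t\qquad\text{for all }\|z\|\le t.\tag{3.3}$$

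**LEMMA 3.3.** *For each $\sigma>0$ there is $\vartheta=\vartheta(n,L,\sigma)\in(0,1)$ with the following property. Every ball of radius $r$ on which $f(\cdot)$ is $L$-Lipschitz contains a ball of radius $\vartheta r$ whose points are $(\sigma,t)$-flat for some $t\in[\vartheta r,r]$.*

*Proof.* By scaling, consider the $L$-Lipschitz functions on the unit ball that vanish at the center. They form a compact set in the uniform norm. Each of them has an interior point of differentiability, by Rademacher's theorem. It is therefore within $\sigma t/4$ of an affine function on some ball $\mathbb B(z,2t)$ inside the unit ball. For every function within $\sigma t/4$ of it, all points of $\mathbb B(z,t)$ are $(\sigma,t)$-flat. Take a finite subcover, and let $\vartheta$ be the smallest $t$ used. ∎

Let $\mathcal G(r)$ be the closed set of points that are $(\sigma,t)$-flat for some $t\in[\vartheta r,r]$.

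**LEMMA 3.4.** *For every closed $U\subseteq\mathcal L$ and $0<r\le1$,*

$$P\big(x_T\in\mathcal G(r)\cap U^r\big)\ge\vartheta^n\Big[P(x_T\in U)-\frac{8m\gamma Lr}{\rho(\epsilon)}-P\big(\mathbb B(x_0,r)\not\subseteq\Omega\big)\Big].$$

*Proof.* Fix all the draws. Let $S$ be the set of starting points such that $\mathbb B(x_0,r)\subseteq\Omega$, $x_T\in U$, and no iteration before $T$ is $r$-tight. Let $S'$ be the set of starting points in $\Omega$ such that $x_T\in\mathcal G(r)\cap U^r$.

For $x_0\in S$, Lemma 3.2 shows that the map from the starting point to $x_T$ is a translation on $\mathbb B(x_0,r)$. By Lemma 3.3, $S'$ fills at least a fraction $\vartheta^n$ of this ball. Writing $|\cdot|$ for volume,

$$|S'|\,|\mathbb B(0,r)|\ge\int_S|S'\cap\mathbb B(x_0,r)|\,dx_0\ge\vartheta^n|S|\,|\mathbb B(0,r)|.$$

Average over the draws and use the first claim of Lemma 3.2. ∎

Now let $U\subseteq\mathcal L$ be a nonempty compact set disjoint from $\Sigma$. By separation, upper semicontinuity, and a finite cover, there are $\alpha\in(0,L]$ and $r_0\in(0,1]$ such that each $x\in U^{r_0}$ has a unit vector $v$ with

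$$g^Tv\le-\alpha\qquad\text{for all }g\in\partial f(z),\ z\in\mathbb B(x,r_0).\tag{3.4}$$

**LEMMA 3.5.** *There are positive constants $\sigma,c,p,\bar h,r_1$ and $K\ge1$, depending only on $n,L,\alpha,r_0,\mu,\lambda,\gamma,\rho(\cdot)$, with the following property. Suppose that $x_i\in U^{r_0}$ is $(\sigma,t)$-flat with $t\le r_1$, that iteration $i$ is blocked, and that $t/(2K)\le h_i\le t/K$. Then, with conditional probability at least $p$, there is a successful iteration $j>i$ such that $h_j\ge\bar h$ and $h_l\ge ct$ for all $i\le l\le j$.*

*Proof.* Take $\xi\le\min\{1-\lambda,1/2\}$ from Lemma 2.1, with $\omega=\alpha/(4L)$ and $\epsilon=\alpha/(2L)$. Put

$$K=6n/\xi,\qquad c=\frac{(\mu\lambda/2)^4}{2K},\qquad\sigma=\frac{c\alpha\xi}8.$$

The constant $\bar h$ is chosen below. We take $r_1\le\min\{\bar h,r_0/2\}$ so small that $2\rho(h)\le\alpha\xi h/4$ for $h\le r_1$.

Let $g$ be as in (3.3) and $v$ as in (3.4), both at $x_i$. Taking $z=tv$ in (3.3) gives $g^Tv\le-\alpha+\sigma\le-\alpha/2$. Also $\|g\|\le L+\sigma\le2L$. Hence $\|g\|\ge\alpha/2$, and $a\doteq-g/\|g\|$ satisfies $a^Tv\ge\alpha/(4L)$.

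*Steering the secant.* We ask the algorithm to execute the three phases of Lemma 2.1. In a phase with current bound $\tau$, we require the following.

- For each prescribed step, the stepsize falls in $[(1-\xi)\tau,\tau]$ and the prescribed direction is polled first.
- After the last step, the stepsize falls in $[\lambda\tau/2,\lambda\tau)$, so that the point is blocked and the secant is updated.

The first phase has $\tau=\mu h_i$, and each new $\tau$ is between $\mu\lambda/2$ and $1$ times the previous one. All these stepsizes therefore lie in $[ct,t/K]$, and the iterates stay in $\mathbb B(x_i,t)$. By (3.3), a prescribed step $hd$ from a point $z$ satisfies

$$f(z+hd)-f(z)\le-\frac{\alpha\xi}2h+2\sigma t\le-\frac{\alpha\xi}4h\le-2\rho(h).$$

Since also $h\ge(1-\xi)\tau\ge\lambda\tau$, the step is accepted.

During a phase, $\tau\le\beta_l\le\gamma\tau$. Each prescribed step thus has conditional probability at least $\xi/(2m\gamma)$, and each of the three endings has conditional probability at least $\lambda/(2\gamma)$. With probability bounded below by a constant, the algorithm therefore begins a fourth phase at a point of $\mathbb B(x_i,t)$, with a secant $s$ such that $\|s-v\|\le\alpha/(2L)$. The bound $\tau$ of this phase satisfies $ct\le\lambda\tau$ and $\tau\le\bar h$.

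*Expanding the step.* By (3.4), $g^Ts\le-\alpha/2$ for all subgradients $g$ on $\mathbb B(x_i,r_0)$. Choose $\bar h$ so small that $2\rho(h)\le\alpha h/2$ for $h\le\gamma\bar h$. Then $s$ passes the test (3.1) whenever $h\le\gamma\bar h$ and the step lies in $\mathbb B(x_i,r_0)$.

Let $\upsilon_0',\upsilon_1',\dots$ be the algorithm's next uniform numbers, and define

$$\tilde h_0=\tau\upsilon_0',\qquad\tilde h_{l+1}=\gamma\upsilon'_{l+1}\tilde h_l.$$

These are the actual stepsizes until a point is blocked. Since $\log\tilde h_l$ is a random walk with positive drift, $\tilde h_l\to\infty$ almost surely. For the same reason, the event that $\tilde h_l\ge\lambda\tau$ for all $l$ has a probability $p_0>0$, which depends only on $\lambda$ and $\gamma$.

Let $\nu$ be the first index with $\tilde h_\nu\ge\bar h$, so that $\tilde h_\nu\le\gamma\bar h$. The conditional mean of $\tilde h_{l+1}-\tilde h_l$ is $(\gamma/2-1)\tilde h_l$. Optional stopping gives

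$$E\sum_{l\le\nu}\tilde h_l\le\gamma\bar h+\frac{\gamma\bar h}{\gamma/2-1}.$$

Take $\bar h$ small enough that the right side is at most $p_0r_0/4$. By Markov's inequality, with probability at least $p_0/2$ we have both $\tilde h_l\ge\lambda\tau$ for all $l$ and $\sum_{l\le\nu}\tilde h_l\le r_0/2$.

On this event, induction shows that all trial points through index $\nu$ lie in $\mathbb B(x_i,r_0)$ and that $s$ passes every test. Each of these iterations is therefore successful, whichever direction is accepted. The last one is the required iteration $j$. ∎

**THEOREM 3.6.** *Let* C1 *and* C2 *hold. For almost every $x_0\in\mathbb R^n$, with probability one, a subsequence of the blocked points of Algorithm 3.1 converges to a point $x$ with $0\in\partial f(x)$.*

*Proof.* The set $\Sigma$ is closed and nonempty. Let $\epsilon_k=2^{-k}$ and $T_k=T(\epsilon_k)$. Fix $\eta>0$ and put $U=\{x\in\mathcal L:\operatorname{dist}(x,\Sigma)\ge\eta\}$. We first prove that

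$$\liminf_{k\to\infty}P(x_{T_k}\in U)=0.\tag{3.5}$$

We may assume that $U\neq\emptyset$. Take the constants of Lemma 3.5, and the $\vartheta$ that Lemma 3.3 gives for that $\sigma$. Fix $\delta>0$ and set

$$r_k=\frac{\delta\rho(\epsilon_k)}{8m\gamma L}.$$

Consider only $k$ so large that $\epsilon_k<\tau_0$, $r_k<\min\{r_1,\lambda\mu\epsilon_k\}$, and $P(\mathbb B(x_0,r_k)\not\subseteq\Omega)\le\delta$.

Let $\mathcal E_k$ be the event that $h_{T_k}\le r_k$ and that there is a successful iteration $j>T_k$ with

$$h_j\ge\bar h,\qquad h_l\ge c\vartheta r_k\quad\text{for }T_k\le l\le j.$$

By Lemma 3.4, with probability at least $\vartheta^n[P(x_{T_k}\in U)-2\delta]$ the point $x_{T_k}$ lies in $U^{r_0}$ and is $(\sigma,t)$-flat for some $t\in[\vartheta r_k,r_k]$. By (P1), the stepsize then falls in $[t/(2K),t/K]$ with conditional probability at least $\vartheta r_k/(2K\epsilon_k)$. In that case the iteration is blocked, by (P2), and Lemma 3.5 applies. Hence

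$$P(\mathcal E_k)\ge C\,\frac{\rho(\epsilon_k)}{\epsilon_k}\,\big[P(x_{T_k}\in U)-2\delta\big],\tag{3.6}$$

where $C>0$ does not depend on $k$.

Suppose that $\mathcal E_k$ and $\mathcal E_{k'}$, with $k<k'$, occur with the same $j$. Then $T_k\le T_{k'}<j$, and by C2,

$$c\vartheta r_k\le h_{T_{k'}}\le r_{k'}\le2^{k-k'}r_k.$$

So each $j$ serves a bounded number of indices $k$. By Lemma 3.1, the number of possible $j$ is bounded as well. Therefore $\sum_kP(\mathcal E_k)<\infty$. Since $\sum_k\rho(\epsilon_k)/\epsilon_k=\infty$, (3.6) forces $\liminf P(x_{T_k}\in U)\le2\delta$. As $\delta$ was arbitrary, (3.5) follows.

By (3.5) we can choose indices $k_l$ such that

$$\epsilon_{k_{l+1}}<\lambda\mu\,\epsilon_{k_l},\qquad P\big(\operatorname{dist}(x_{T_{k_l}},\Sigma)\ge1/l\big)\le2^{-l}.$$

The Borel–Cantelli lemma gives $\operatorname{dist}(x_{T_{k_l}},\Sigma)\to0$ almost surely. Also $T_{k_l}\to\infty$, because the stepsizes are positive.

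It remains to see that infinitely many of these iterations are blocked. Condition on the history through iteration $T_{k_l}$. If $T_{k_{l+1}}=T_{k_l}$, that iteration is blocked by (P2). Otherwise, iteration $T_{k_{l+1}}$ is blocked with conditional probability at least $\lambda\mu$, by (P1) and (P2). The conditional Borel–Cantelli lemma and the compactness of $\mathcal L$ complete the proof. ∎

**COROLLARY 3.7.** *Let* C1 *and* C2 *hold. For almost every $x_0$, the following statements hold with probability one.*

(a) *If $f(\cdot)$ is convex, then $\{f(x_i)\}\to\min f$, and every accumulation point is a minimizer.*

(b) *If $f(\cdot)$ is the maximum of finitely many $C^1$ functions, then some limit point $x$ of blocked points satisfies $f'(x,d)\ge0$ for every $d\in\mathbb R^n$.*

*Proof.* A stationary point of a convex function is a minimizer, and $\{f(x_i)\}$ is nonincreasing. In case (b), $f'(x,d)=\max\{g^Td:g\in\partial f(x)\}$ [4, Proposition 2.3.12]. ∎

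*Remark.* In case (b), the necessary condition of [8] holds for all searching sets at once.

## 4. Behavior on the Dennis–Woods function.

In the normalization of [8], the function is

$$f(x)=\tfrac12\|x\|^2+32\,|x^2|+512,\qquad x=(x^1,x^2)\in\mathbb R^2.\tag{4.1}$$

Its minimizer is the origin, and we call the line $x^2=0$ the *ridge*. By Corollary 3.7, Algorithm 3.1 almost surely converges to the origin from almost every start.

Some starts must be excluded. If no vector of $\pm\mathcal D(s_0)$ is a descent direction at a ridge point $x_0$, then convexity makes every trial fail, and the secant never changes. We now show that two other features of the algorithm are needed as well.

### 4.1. The stepsize floor.

We consider any method, deterministic or random, that obeys the following rules.

**F1.** The searching set consists of a unit vector $s$ and of directions that make an angle of at least $45^\circ$ with the line $\mathbb Rs$. The set changes only at a blocked point different from the preceding one, and then $s$ becomes their secant, up to sign.

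**F2.** There is a function $\bar\rho(h)=o(h)$ such that a trial step of length $h$ is successful if it lowers $f(\cdot)$ by at least $\bar\rho(h)$. A trial step that raises $f(\cdot)$ is unsuccessful. The method moves only along directions of successful trials and never increases $f(\cdot)$. A point is blocked only after two trials $\pm hs$ have failed there.

**F3.** There is $\lambda\in(0,1]$ such that, after a point is blocked in this way, all trial steps through the next blocked point have length at least $\lambda h$. Through the first blocked point, they have length at least some fixed $h_0>0$.

These rules cover the prototype algorithm of [8] with the set $\mathcal D_3$, for all its admissible stepsizes and choices of direction, provided that no heuristic step leaves the successful line. They cover the implemented algorithm NSDSA of [8] with $\mathcal D_3$. They also cover Algorithm 3.1 after a single change: replace $h_i$ by $\max\{h_i,\lambda\tau_i\}$. In that case F3 holds with the constant $\lambda\mu$.

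**THEOREM 4.1.** *Let a method obey* F1–F3, *and let its initial vector $s$ satisfy $0<|s^2|\le\lambda/9$. There is a nonempty open set of starting points from which, on the function* (4.1), *all iterates remain on the line $x_0+\mathbb Rs$ and $\inf_if(x_i)>\min f$.*

*Proof.* Put $\theta=|s^2|$. Take $x_0=\bar x+t_0s$, where $\bar x=(\omega,0)$ and $0<\omega<\theta$. Require $|t_0|<t_*$, where $t_*\le\min\{h_0,\theta/2\}$ is so small that $\bar\rho(h)\le31\theta h$ for $h\le2t_*$. These starting points form an open set. Along the line,

$$\varphi(t)\doteq f(\bar x+ts)-f(\bar x)=32\theta|t|+\omega s^1t+t^2/2.$$

Thus $\varphi(t)\ge31\theta|t|$ for all $t$, and $\varphi(t)\le34\theta|t|$ for $|t|\le\theta$. As long as the iterates stay on the line, monotonicity shows that a later value of $|t|$ is at most twice any earlier one. In particular $|t|\le2t_*\le\theta$, and the iterates have norm at most $1$.

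If $h\le|t|$, the step of length $h$ toward $\bar x$ lowers $f(\cdot)$ by at least $31\theta h$ and is successful. Hence, at a point blocked with length $h$, we have $|t|<h$. Through the next blocked point we then have $|t|\le2h$, and all trial lengths are at least $\lambda h$. The same holds initially with $h=h_0$.

Any other unit direction $d$ of the searching set has $|d^2|\ge1/2$, by F1 and $\theta\le1/9$. A trial of length $h'\ge\lambda h$ along $\pm d$ changes $f(\cdot)$ by at least

$$-h'+32\big(h'/2-2\theta|t|\big)\ge(15\lambda-128\theta)h>0.$$

So only steps along $\pm s$ are accepted, and every secant is again $\pm s$. By induction the iterates stay on the line, where $f(\cdot)\ge f(\bar x)=\min f+\omega^2/2$. ∎

The trap occurs when the secant is nearly parallel to the ridge, but not nearly enough to descend along it. Steps along the secant then keep the iterate so close to the ridge that every other admissible step overshoots.

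### 4.2. A frozen searching set.

**THEOREM 4.2.** *Let* C2 *hold. Apply Algorithm 3.1 to* (4.1) *with a fixed finite set of unit directions, none parallel to the ridge, in place of $\mathcal D(s_i)$. There is $\omega>0$ such that the probability that the iterates ever leave $\mathbb B((\omega,0),\omega/2)$ tends to zero as $x_0\to(\omega,0)$.*

*Proof.* Let $\theta>0$ be the smallest value of $|d^2|$ over the set, and put $C=72/(\theta^2\lambda\mu(1-\lambda))$. Choose $0<\kappa\le\min\{\theta,8\theta/C\}$ so that $2\rho(h)\le30\theta h$ for $h\le\kappa$. Let $\nu$ be the first index with $\|x_\nu\|>\kappa$, and write $Y_i=|x_i^2|$.

For $i<\nu$, an accepted step satisfies

$$32(Y_{i+1}-Y_i)\le\kappa h_i.\tag{4.2}$$

Since $Y_{i+1}\ge\theta h_i-Y_i$, it also satisfies $h_i\le3Y_i/\theta$. Call the step *short* if $h_i\le Y_i$, and *long* otherwise. By (4.2), a short step goes toward the ridge, and so it lowers $Y_i$ by at least $\theta h_i$. Moreover, if $\lambda\tau_i\le h_i\le Y_i$, a step toward the ridge lowers $f(\cdot)$ by at least $30\theta h_i$, so a short step is taken.

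Condition on the history before an iteration $i<\nu$. A long step is possible only if $\beta_i>Y_i$, and then its expected length is at most $9Y_i^2/(2\theta^2\beta_i)$. In the same situation, $h_i\in[Y_i/4,Y_i/2]$ with probability $Y_i/(4\beta_i)$. Such a draw either gives a short step at once, or blocks the point. In the latter case the next iteration gives, with probability $1-\lambda$, a short step of length at least $\lambda\mu Y_i/4$. Hence the expected length of a long step at iteration $i$ is at most $C$ times the expected length of these short steps.

Let $S$ and $S'$ be the total lengths of the short and long steps before iteration $N'=\min\{N,\nu\}$, and put $A=E(S+Y_{N'})$. Each short step is counted at most twice in the preceding comparison, and a short step at iteration $N$ has length at most $Y_N$. Thus $ES'\le2CA$. By (4.2),

$$Y_{N'}+\theta S\le Y_0+\kappa S'/32.$$

It follows that $\theta A\le Y_0+\kappa CA/16\le Y_0+\theta A/2$, so $A\le2Y_0/\theta$.

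Letting $N\to\infty$, the expected length of the path up to $x_\nu$ is at most $2(1+2C)Y_0/\theta$. Take $\omega=\kappa/2$ and apply Markov's inequality. ∎

## 5. Conclusion and final remarks.

The secant through the last two blocked points can supply the directions that a direct search needs on a Lipschitz function. On the Dennis–Woods function, the secant fails if the stepsize is held above a floor, and random stepsizes fail if the searching set is frozen. Algorithm 3.1 combines the secant with stepsizes that may fall below the floor, and under C1 and C2 it almost surely has a stationary accumulation point from almost every start.

The results have the following limits.

- Theorem 3.6 concerns the set (2.1). The remark in section 2 shows that our steering argument does not apply to $\mathcal D_3$ alone. We do not know whether the theorem does.
- Condition C2 excludes the threshold $h^2$ implemented in [8]. The divergence of the series is used only to draw (3.5) from (3.6), and the randomness of $\zeta_i$ only in Lemma 3.2. We do not know whether either is necessary.
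- For nonconvex functions we obtain one stationary accumulation point, and make no claim about the others.
- We give no rate of convergence and report no numerical experiments. The probability in Lemma 3.5 is very small, because it counts a single way of steering the secant. It would be of interest to know how quickly the secant actually aligns with a ridge.
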